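# ACCURATE PHYLOGENETIC FORESTS FROM THREE OVERLAPPING PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Hill, Jaffe, Mihaescu, Mossel and Rao gave a method for recovering correct, edge-disjoint subtrees of a binary phylogeny without prior bounds on its edge lengths. We give a short proof of their accuracy and convergence guarantees in the Cavender–Farris–Neyman model. We replace their merging step, which as printed can leave a tree unresolved, by leaf insertion, and we add a margin for sampling error to their acceptance rule. The proof rests on one observation: every insertion is decided by quartets lying on three overlapping paths. On $n$ sequences of any length $k$, the resulting algorithm takes time $O(n^4+kn^2)$, and its error probability is at most a bound chosen by the user. If the edge lengths lie between two fixed positive constants, it recovers almost all trees in full from $k=\mathrm{poly}(\log n)$ sites.

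## 1. Introduction

Distances estimated from short sequences are informative only for nearby taxa. Short quartet methods [3] and disk-covering methods [6] therefore solve small local problems and assemble the answers. When the data cannot support a whole tree, the assembly should stop at a forest. Mossel [8] achieved this given a lower bound on the edge lengths. Daskalakis et al. [1] dispensed with that bound by testing quartets for reliability. Their main theorem [1, Theorem 3] states that, when the local stage of their method does not fail, the assembled tree is correct with probability at least $1-n^4\delta$. Here $\delta$ is the error parameter of the test. They also obtain fast convergence [1, Theorem 4].

The difficulty lies in the assembly. The argument in [1] uses chordal graphs, perfect elimination orders and an analysis of collisions in the strict consensus merger. Mossel [8] identifies each edge in a local tree and extends its split, by induction, across the other local trees. Daskalakis, Mossel and Roch [2] also find local splits and extend them. They work with a known accuracy and range for the distances, and can contract short edges. Mihaescu, Hill and Rao [7] grow a forest by estimating ancestral sequences.

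For a single tree there is a more direct approach, going back to Waterman et al. [9]: add one leaf at a time. Fast converging versions include those of Gronau, Moran and Snir [4] and Zhang, Rao and Warnow [10]. Our insertion rule is essentially the quartet vote of [10]. The idea of finding a witness in each branch off a short path appears in [8, Lemma 4.3] and [2, Proposition 3].

Our contribution is a choice of insertion order and witnesses that makes this approach work for forests, with no common distance threshold. We regard selected pairs of taxa as paths in the model tree, and take these paths in any connected order. Each quartet we need then consists of both ends of one path and one end of each of two paths meeting it. Such a quartet lies in a single local tree, and it contains an end of the longest of the three paths. The first fact gives the theorem of [1], and the second gives a local rule for selecting pairs. No split is extended and no two trees are merged.

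Section 2 proves accuracy for all binary trees and sequence lengths, with error probability at most $n^2\delta/12$. Section 3 proves fast convergence for edge lengths in a fixed interval. Our theorems concern the modified algorithm, and Section 4 shows why both modifications are needed. The optimization problem posed in [1, Definition 3] is not the subject of a theorem there, and we do not claim to solve it.

### 1.1. Definitions and notation

Let $T$ be an unrooted binary tree with leaf set $S$, where $|S|=n\ge4$. For $X\subseteq S$, write $T[X]$ for the smallest subtree containing $X$, and $T|X$ for the result of suppressing its vertices of degree two. We view the edges of $T|X$ as paths in $T$. A *quartet* is a set of four leaves. Its true *split* is $xy|zw$ when the paths from $x$ to $y$ and from $z$ to $w$ are disjoint.

In the Cavender–Farris–Neyman (CFN) model, a uniform sign propagates through $T$ and flips independently on each edge $e$ with probability $p(e)\in(0,1/2)$. Put $\theta(e)=1-2p(e)$. The *length* of $e$ is $-\frac12\ln\theta(e)$. The signs at leaves $x,y$ have correlation $\theta(x,y)$, the product of $\theta(e)$ along their path. Given $k$ independent sites and $\delta\in(0,1)$, set

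$$c(x,y)=\frac1k\sum_{t=1}^k\sigma_x^t\sigma_y^t,\qquad \alpha=\sqrt{\frac2k\ln\frac{12}{\delta}},\qquad \mu(q)=\min_{x,y\in q,\ x\ne y}c(x,y).$$

Following [1, 8], suppose each leaf $v$ is given a set $L(v)\subseteq S$ containing $v$. The *edge-sharing graph* $\mathcal E(S)$ joins $u$ and $v$ when $T[L(u)]$ and $T[L(v)]$ have a common edge. The set $SL(v)$ is the union of $L(v)$ and the sets $L(u)$ of the neighbors $u$ of $v$. The *local trees* are the trees $T|SL(v)$. For a component $C$ of $\mathcal E(S)$, put $L(C)=\bigcup_{v\in C}L(v)$. This contains $C$, and equals $C$ if the relation $u\in L(v)$ is symmetric, as it is in [1, Algorithm 1].

**Definition 1.** *Fix a collection of pairs of distinct leaves, called* links, *and identify each link with its path in $T$. Two links* meet *if they share a vertex. A quartet is* local *if it can be written $\{x,y,v,z\}$, where $xy$ is a link and each of $v,z$ is an end of a link that meets $xy$.*

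Since $T$ is binary, links that meet share an edge. A *class* of links is a connected component of the relation of meeting.

## 2. The Algorithm

The algorithm tests all quartets, selects the pairs around which no test has failed, and assembles a forest from these pairs. Its only inputs are the sequences and $\delta$.

**Algorithm 1** (Forest reconstruction)

1. Apply Algorithm 2 to every quartet. Let $Q$ be the set of splits returned.
2. Call a pair $xy$ *safe* if Algorithm 2 passed every quartet $q$ that contains $x$ or $y$ and satisfies $\mu(q)\ge c(x,y)^3-4\alpha$.
3. Apply Algorithm 3 to $Q$, with the safe pairs as links.

### 2.1. Testing a quartet

We use the test of [1, Algorithm 2], correcting a transposition in the labels of its output.

**Algorithm 2** (Quartet test)

Fail if $\mu(q)\le\alpha$. Otherwise put $\epsilon=\alpha/\mu(q)$. If some labelling $q=\{i,j,l,m\}$ satisfies

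$$\hat\rho:=\sqrt{\frac{c(i,l)\,c(j,m)}{c(i,j)\,c(l,m)}}<\frac{1-3\epsilon}{1-\epsilon},$$

then $q$ *passes*, with split $ij|lm$. If none does, fail.

Let $G$ be the event that $|c(x,y)-\theta(x,y)|\le\alpha$ for all pairs of leaves. By Hoeffding's inequality [5], each pair violates this with probability at most $2e^{-k\alpha^2/2}=\delta/6$. Thus

$$\mathbb P[G]\ge1-n^2\delta/12. \tag{1}$$

All our arguments are deterministic on $G$.

**Lemma 1.** *On $G$, every split returned by Algorithm 2 is true. If also $\theta(e)\le1-\varphi$ on all internal edges, where $\varphi>0$, then every quartet with $\mu(q)\ge4\alpha/\varphi$ passes.*

*Proof.* Define $\rho$ like $\hat\rho$, with $\theta$ in place of $c$. If $ij|lm$ is the true split, then $\rho$ is the product of $\theta(e)$ along its middle path. Otherwise $\rho\ge1$. On the pairs in $q$ we have $(1-\epsilon)c\le\theta\le(1+\epsilon)c$, so $\rho$ and $\hat\rho$ differ by a factor of at most $(1+\epsilon)/(1-\epsilon)$.

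A returned split therefore has $\rho<(1+\epsilon)(1-3\epsilon)/(1-\epsilon)^2\le1$, and is true. Under the further hypotheses, $4\epsilon\le\varphi$, and the true split satisfies

$$(1-\epsilon)\hat\rho\le(1-\varphi)(1+\epsilon)<1-\varphi+\epsilon\le1-3\epsilon.\qquad\square$$

### 2.2. Assembling the forest

**Algorithm 3** (Leaf insertion)

INPUT: a set of links and a set $Q$ of quartet splits.

1. Join two links if they have a common end, or if they are $xy,zw$ and $Q$ contains $xz|yw$ or $xw|yz$.
2. For each component of this graph, list its links $\ell_1,\ell_2,\dots$ so that each after the first is joined to an earlier one. Start with the one-edge tree on the ends of $\ell_1$. Insert each remaining end $v$, in order of first appearance, as follows.
   - For each split $vx|yz\in Q$ with $x,y,z$ in the current tree, draw an arrow at the median of $x,y,z$, along the edge leading toward $x$.
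   - Attach $v$ to the edge that carries an arrow from each of its internal ends, and erase the arrows. Fail unless there is exactly one such edge.
3. Return these trees, and a one-vertex tree for each leaf on no link.

The local stage of [1], its Algorithm 3, is specified to compute $\mathcal E(S)$ and the local trees from quartets that pass the test. We say that it *succeeds* if the returned splits determine these objects, meaning that all binary trees displaying those splits agree on them. We need not specify how they are computed.

Part (a) below is [1, Theorem 3] with the new merging step. Part (b) requires no hypothesis about a local stage.

**Theorem 1.** *For every CFN model on a binary tree and every $k\ge1$, the following hold together with probability at least $1-n^2\delta/12$.*

*(a) For every family of sets $L(v)\ni v$ on which the local stage succeeds, Algorithm 3 computes from these sets and the local trees the tree $T|L(C)$, and hence $T|C$, for each component $C$ of $\mathcal E(S)$ with $|L(C)|>1$.*

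*(b) Algorithm 1 returns trees $T|C_1,\dots,T|C_r$, where the sets $C_i$ partition $S$ and the subtrees $T[C_i]$ are pairwise disjoint.*

*Proof.* By (1), it suffices to work on $G$, where all returned splits are true by Lemma 1. We apply Lemma 2 below.

(a) Since $T$ displays the returned splits, the local stage has computed the true local trees. Take as links the pairs $vu$ with $u\in L(v)\setminus\{v\}$. The links from $v$ all meet at $v$, and their union is $T[L(v)]$ when $|L(v)|>1$. So the classes of links correspond to the components in the statement, and their sets of ends are the sets $L(C)$.

Let $Q$ consist, for each $x$, of the splits of quartets containing $x$ in the tree $T|SL(x)$. If $y\in L(x)$, every link meeting $xy$ has both ends in $SL(x)$. Hence $Q$ contains the split of every local quartet.

(b) By Lemma 3 below, $Q$ again contains the split of every local quartet. $\square$

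**Lemma 2.** *Suppose $Q$ consists of true splits and contains the split of every local quartet. Then, for each class of links, Algorithm 3 returns $T|C$, where $C$ is the set of ends in that class. The subtrees $T[C]$ are pairwise disjoint.*

*Proof.* Two links $xy,zw$ with four distinct ends meet exactly when their split is not $xy|zw$, and in that case their quartet is local. So Step 1 joins exactly the links that meet. The union of a class is $T[C]$, and different classes share no vertex.

Suppose inductively that the current tree is $T|R$, and that the next leaf $v$ is an end of $\ell_i=vu$. The union $U$ of the earlier links is a subtree that meets $\ell_i$. The subtree $T[R]$ is $U$, extended along $\ell_i$ to $u$ if $u$ has just been inserted. Thus $v$ attaches to $T[R]$ at the first vertex $p$ of $U$ on the way from $v$ to $u$. As $T$ is binary, $p$ is interior to an edge $e$ of $T|R$.

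All splits in $Q$ are true, so all arrows point toward $e$. Any other edge is ruled out, because its end nearer to $e$ is internal and has no arrow along that edge. It remains to find an arrow at each internal end $a$ of $e$.

Choose an earlier link $xy$ through $p$. It contains all of $e$, so $x$ and $y$ lie in two of the three branches at $a$. The first edge of $T$ in the third branch belongs to $T[R]$. It therefore lies on an earlier link or on the extension to $u$. In either case, a link through $a$ has an end $z\in R$ in the third branch. That link meets $xy$ at $a$, and $vu$ meets $xy$ at $p$. Hence $\{x,y,v,z\}$ is local, and its split draws an arrow at $a$. $\square$

**Lemma 3.** *On $G$, if all links are safe, then every local quartet passes.*

*Proof.* A local quartet $q$ lies on three links, not necessarily distinct, whose union is connected. It contains an end of each. Let $st$ be the one with the smallest value of $\theta$. The path between any $i,j\in q$ lies in the union, so $\theta(i,j)\ge\theta(s,t)^3$. Cubing is $3$-Lipschitz on $[-1,1]$, which gives

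$$c(i,j)\ge\theta(s,t)^3-\alpha\ge c(s,t)^3-4\alpha .$$

Since $st$ is safe and $q$ contains $s$ or $t$, the quartet passes. $\square$

**Remark 1.** The rule of [1] accepts $xy$ only if all quartets containing $x$ or $y$ with $\mu(q)\ge c(x,y)^6$ pass. This is its bound of six radii on the estimated width. Such a pair is safe whenever $c(x,y)^3-c(x,y)^6\ge4\alpha$, for instance when $8\alpha\le c(x,y)^3\le1-8\alpha$. If the accepted pairs lie in this range, then on $G$ Algorithm 3 builds from them exactly the forest sought in [1]. Algorithm 1 uses all safe pairs, so each tree of that forest is then a restriction of one of ours.

### 2.3. Time complexity

We count arithmetic operations at unit cost. The correlations take time $O(kn^2)$, and the tests take time $O(n^4)$. During the tests, record for each leaf $x$ the largest $\mu(q)$ of a failed quartet containing $x$. The safety of a pair is then decided in constant time.

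Step 1 of Algorithm 3 examines $O(n^4)$ pairs of links. To insert a leaf, visit each internal vertex and list the triples with one leaf in each of its branches. Every triple occurs once, so an insertion takes time $O(n^3)$. There are fewer than $n$ insertions. Algorithm 1 therefore takes time $O(n^4+kn^2)$ on every input.

## 3. Log-length sequences

To recover all of $T$, it is enough that the safe pairs cover its edges.

**Lemma 4.** *Suppose $\theta(e)\le1-\varphi$ on all internal edges, and every edge lies on a path between leaves $x,y$ with $\theta(x,y)\ge\eta$, where $\varphi,\eta>0$. If*

$$k\ge\frac{242\,\ln(12/\delta)}{\varphi^2\eta^6},$$

*then on $G$ Algorithm 1 returns $T$.*

*Proof.* The hypothesis says that $\alpha\le\varphi\eta^3/11$. A pair with $\theta(x,y)\ge\eta$ has $c(x,y)\ge\eta-\alpha$, and so

$$c(x,y)^3-4\alpha\ge\eta^3-7\alpha\ge4\alpha/\varphi .$$

By Lemma 1 it is safe. The links thus cover every edge of the connected tree $T$. They form a single class, in which every leaf is an end. Now apply Lemmas 2 and 3. $\square$

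The *depth* $h$ of $T$ is the least integer such that each end of each internal edge is within $h$ edges of a leaf on its own side. Clearly $1\le h\le\log_2n$. Like [1], we use the following result of Erdős, Steel, Székely and Warnow [3]: a uniformly random binary tree on $n$ labelled leaves has $h\le(2+o(1))\log_2\log_2(2n)$ with probability $1-o(1)$.

**Theorem 2.** *Fix $0<f\le g$ and take $\delta=n^{-5}$. There is a constant $K=K(f,g)$ such that, for every CFN model on a binary tree with edge lengths in $[f,g]$, Algorithm 1 returns $T$ with probability at least $1-n^{-3}$ whenever*

$$k\ge K e^{24gh}\log n .$$

*In particular, $k=\mathrm{poly}(n)$ suffices for all such trees, and $k=\mathrm{poly}(\log n)$ suffices for a fraction $1-o(1)$ of the topologies. The algorithm is not given $f$, $g$ or $h$.*

*Proof.* Each internal edge lies on a leaf-to-leaf path with at most $2h+1$ edges. Each pendant edge is adjacent to an internal edge, so it lies on such a path with at most $h+2\le2h+1$ edges. Apply (1) and Lemma 4 with $\varphi=1-e^{-2f}$ and $\eta=e^{-2g(2h+1)}$, and then the two bounds on $h$. $\square$

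**Remark 2.** The same calculation covers the original acceptance rule, which examines pairs in decreasing order of $c$. Replace $\eta^6$ by $\eta^{12}$ in Lemma 4. On $G$, every pair with $c\ge\eta-\alpha$ is still safe. It is also accepted, since $c^6\ge\eta^6-6\alpha\ge4\alpha/\varphi$. These pairs come first and cover $T$. So Theorem 2, with $48$ in place of $24$, holds for the loop of [1] if it assembles by Algorithm 3 and stops on reaching a single tree.

## 4. Examples

The two examples below explain our changes to the method of [1]. The proofs above do not use them.

**The merging step.** Let $T$ have cherries $\{u,v\}$ and $\{z,w\}$, with a fifth leaf $y$ attached between them. Give the pendant edges at $u,v,y,z,w$ lengths $1,2,3,1,1$. Give the internal edge next to $\{u,v\}$ length $2$, and the other internal edge length $1$. The closest pairs are $zw$ and $uv$, followed by a tie among $uz,uw,yz,yw$.

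Let $k\to\infty$ with $\delta$ fixed. All quartets pass with probability tending to one. The four tied correlations have a nondegenerate Gaussian limit, because the four sign products and the constant function are linearly independent and the model has full support. So $uz$ and $yw$ precede $uw$ and $yz$ with a positive limiting probability that does not depend on $\delta$.

In that event, after four steps of [1, Algorithm 1] the accepted pairs are $vu,uz,zw,wy$. In $\mathcal E(S)$, the nodes $u,z,w,y$ form a clique, and the neighbors of $v$ are $u$ and $z$. A perfect elimination order may therefore begin with $v$, and $SL(v)=\{u,v,z,w\}$. The last merge of [1, Algorithm 4] then combines $uv|zw$ with $uy|zw$. Three binary trees display both splits, and the strict consensus merger leaves $u,v,y$ unresolved.

Thus, for this order, the output is not $T|C$, contrary to [1, Lemma 2]. The missing information is in the local tree of $u$, which Algorithm 3 is free to consult when it inserts $v$.

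**The margin.** Take four leaves, and suppose $c(x,y)$ and $c(z,w)$ are the only positive correlations. The only quartet has infinite estimated width, so the rule of [1] accepts both pairs without testing it. Such data can arise under each of the three topologies, with a probability that does not depend on $\delta$. Nothing has been certified about whether the two paths meet. The margin in the definition of a safe pair ensures that, on $G$, two accepted paths cannot meet undetected.
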